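# The Candy Model at Small Tolerance and Weak Repulsion: Loose Ends, Junctions and the $\Phi^4_2$ Field

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the Candy model, segments are connected if their endpoints lie within a tolerance $r_c$. We ask which network remains when the tolerance shrinks and the window grows. We answer this on a torus of side $L\to\infty$, in a regime where the log penalties for crossing and misalignment are of order $L^{-2}$, $r_c=O(1/(L^2\log L))$, unconnected endpoints are strongly penalized, and the activity is suitably tuned. The centered segment counts and renormalized pair statistics then converge to Wick powers of the Euclidean $\Phi^4_2$ field. Loose ends and junctions converge to a point process whose Janossy measures are multiples of the Schwinger functions of that field. Within the regime, junctions survive exactly when $r_cL^2\log L$ has a positive limit, and even then they only close turning circles at the ends of roads. We deduce that the number of open roads is asymptotically a sum of independent Bernoulli variables, and that the rescaled parameters cannot be estimated consistently.

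*2020 Mathematics Subject Classification:* 60G55, 60F05, 81T08, 62M40.

*Keywords and Phrases:* Candy model, Janossy measure, loop soup, marked point process, renormalization, scaling limit.

## 1. SET-UP AND NOTATION

The Candy model of Stoica, Descombes and Zerubia [18] is a random pattern of line segments, used as a prior for road networks and for cosmic filaments [19]. Van Lieshout and Stoica [11] established its stability and Markov properties in a fixed window, and developed simulation and likelihood inference. Exact sampling followed in [12]. As noted in [11, section 2.1], Poisson segments never meet end to end, so connection must be defined up to a tolerance $r_c$. Here we let this tolerance vanish while the window grows, and ask where the roads end and whether they ever fork.

The window is the torus $K=\mathbb R^2/L\mathbb Z^2$ for a large integer $L$, and $\mathbb T$ denotes the unit torus. A segment $s=[x,y]$ has midpoint $\bar s$ and length $l_s\in[l_{\min},l_{\max}]$, where $0<l_{\min}<l_{\max}$ are fixed. With respect to a unit rate Poisson process with uniform lengths and orientations, the model has density

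$$p(\mathbf s)\propto\beta^{n}\,\gamma_1^{n_f}\gamma_2^{n_s}\gamma_3^{n_r}\gamma_4^{n_o}\prod_{s\in\mathbf s}e^{l_s/l_{\max}-1},\tag{1.1}$$

where $n$ is the number of segments. To define the other statistics, join two endpoints by an edge if their distance is at most $r_c<l_{\min}$. The components of this graph are called *clusters*. A cluster of one point is a *loose end*, and a cluster of three or more points is a *junction*. We locate a junction at any one of its points.

The statistics $n_f$ and $n_s$ count the segments with two loose ends and with exactly one. The statistic $n_r$ counts the pairs whose midpoints are at most half the larger length apart and whose angle differs from $\pi/2$ by more than a fixed $\delta_{\min}\in(0,\pi/2)$. Finally, $n_o$ counts the misaligned neighbor pairs of [11, definition 3 and (2.1)]. We only use that this last relation is fixed, symmetric, translation invariant and of finite range.

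We study the regime

$$\log\gamma_3=-\frac{v_r}{L^2},\quad \log\gamma_4=-\frac{v_o}{L^2},\quad r_c=O\Big(\frac1{L^2\log L}\Big),\quad\gamma_2=O\Big(\frac{r_c}{L^2}\Big),\quad\gamma_1=O(\gamma_2^2),$$

with $v_r>0$, $v_o\ge0$, and $\beta$ of order $r_c^{-2}$, tuned as in definition 2. The limit is described by a centered real Gaussian field $\Phi$ on $\mathbb T$ with covariance $(1-D\Delta)^{-1}$, for a constant $D>0$ given below. For $\lambda>0$ and $b\in\mathbb R$, put

$$\mathcal A=\lambda\,{:}\Phi^4{:}(1)+b\,{:}\Phi^2{:}(1),\qquad Z(u)=E\,e^{-\mathcal A+\Phi(u)},\tag{1.2}$$

where colons denote Wick powers. By Nelson's theorem [13, 16], $e^{-\mathcal A}$ has finite moments of all orders. After normalization it is the density of the $\Phi^4_2$ measure.

Theorem 1 shows that the joint generating functional of the loose ends and the junctions tends to

$$Z(h_1u_1+h_3u_3)/Z(h_1+h_3).$$

Here $h_1$ and $h_3$ are explicit multiples of the limits of $L^2\gamma_2/r_c$ and $r_cL^2\log L$. Thus junctions are distributed in the same way as loose ends. Theorem 2 gives the reason: two of the three branches at each junction close up into a turning circle.

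The correspondence between chains and fields is due to Symanzik [20], with rigorous forms in [2, 4, 9]. Lemma 5 below is an identity of that kind. Balancing a short binding range against a large weight is Baxter's sticky limit [1]. Physicists have argued that equilibrium polymers with rings are described by a one-component field [3, 15], and have treated ends and junctions in mean field approximation [21].

Rigorous derivations of $\Phi^4_2$ are known from Ising models with diverging interaction range [7, 17] and from Bose gases [5, 8, 10]. The latter are the closest to our work. Their potentials have a range much larger than the thermal wavelength, which is the analogue of the segment length, and their cycles have neither ends nor branch points. In (1.1), the repulsion acts over a single segment length and need not be positive definite. Moreover, no chain structure is imposed, so we must control arbitrarily many junctions. We know of no earlier scaling limit for the Candy model.

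Section 2 fixes the regime and rewrites the model as a gas of chains. Section 3 develops moment bounds. Stability estimates and the two limit theorems are proved in section 4, and statistical consequences are drawn in section 5.

## 2. THE CANDY MODEL AS A GAS OF CHAINS

### 2.1 Specification of the regime

Put $a=\pi r_c^2$ and $B(x)=a^{-1}1\{|x|\le r_c\}$. Let $\kappa$ be the mean of $e^{l/l_{\max}-1}$ for $l$ uniform on $[l_{\min},l_{\max}]$. Define a probability density $k$ and the constant $D$ by

$$k(x)=\frac{e^{|x|/l_{\max}-1}\,1\{l_{\min}\le|x|\le l_{\max}\}}{2\pi\kappa\,(l_{\max}-l_{\min})\,|x|},\qquad D=\frac14\int|x|^2k(x)\,dx .$$

With convolutions taken on $K$, set

$$z=1-L^{-2},\qquad k_L=zk,\qquad G=\sum_{j\ge0}B*(k_L*B)^{*j},\qquad\rho=\int k_LG .$$

For continuous $f$ on $\mathbb T$, the centered segment count is

$$X(f)=\frac2{L^2}\sum_{s\in\mathbf s}f(\bar s/L)-\rho\int_{\mathbb T}f .$$

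**Definition 1.** A *pair function* $U(s,t)$ is a bounded, measurable, symmetric, translation invariant real function of finite range that does not depend on $L$. Writing $G_{ij}=G(x_i-x_j)$, put

$$F_U(x_1,\dots,x_4)=\frac{1}{8L^2}\,U([x_1,x_2],[x_3,x_4])\,k_L(x_1-x_2)\,k_L(x_3-x_4),$$

$$\lambda_U=z^{-2}\!\int F_U,\qquad\tau_U=\sum_{i<j}\int F_UG_{ij},\qquad e_U=\int F_U\,(G_{12}G_{34}+G_{13}G_{24}+G_{14}G_{23}).$$

The associated pair statistic and its renormalized version are

$$H_U=L^{-2}\sum_{\{s,t\}\subseteq\mathbf s}U(s,t),\qquad W_U=H_U-\tau_UX(1)-e_U .$$

The constant $\lambda_U$ does not depend on $L$ once $L$ is large.

**Definition 2.** A sequence of positive parameters $(\beta,\gamma_1,\dots,\gamma_4,r_c)$, indexed by $L$, is *in the scaling regime* if the following hold.

- **(A1)** $\gamma_3=e^{-v_r/L^2}$ and $\gamma_4=e^{-v_o/L^2}$ for fixed $v_r>0$ and $v_o\ge0$. Then $\gamma_3^{n_r}\gamma_4^{n_o}=e^{-H_V}$ for a pair function $V\ge0$, and we put $\lambda=\lambda_V>0$.
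- **(A2)** $L^2\gamma_2/\sqrt a\to h_1\in[0,\infty)$ and $\gamma_1=O(\gamma_2^2)$.
- **(A3)** $c_3(4\pi D)^{-1}\sqrt a\,L^2\log L\to h_3\in[0,\infty)$, where $c_3=1+3\sqrt3/(2\pi)$.
- **(A4)** $b_L:=\tau_V-\frac12L^2\log(2\kappa a\beta/z)\to b\in\mathbb R$.

From now on we assume (A1)–(A4) and take $L$ large. Positive constants $C,c$ may change from line to line. They may depend on the parameter sequence and on the pair functions involved, but not on $L$ or on running indices.

For $F$ on $K^j$, put $\hat F(q)=\int F(x)e^{-iq\cdot x/L}dx$ for $q\in(2\pi\mathbb Z^2)^j$. For $k$, this formula is used for all $q\in\mathbb R^2$. Let

$$\omega_0(q)=(1+|q|^2)^{-1},\qquad\omega(q)=L^{-2}+\omega_0(q).$$

**Lemma 1.** *We have $|\hat G(q)|\le CL^2\omega(q)$, and $L^{-2}\hat G(q)\to(1+D|q|^2)^{-1}$ for each $q$. Moreover, $0\le G\le B+C\log L$, and, uniformly for bounded $x$,*

$$G(x)=B(x)+\frac{\log L}{2\pi D}+O(1).$$

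**Proof:** Put $y=q/L$. Since $k$ is a bounded density of compact support,

$$1-|\hat k(q)|\ge c\min\{1,|y|^2\},\qquad L^{-2}\sum_q|\hat k(q)|^2\le C.\tag{2.1}$$

The first bound of the lemma follows from $\hat G=\hat B/(1-z\hat k\hat B)$ and $|\hat B|\le1$. For $|y|\le1$, since $r_c\le1/L$,

$$1-z\hat k\hat B=L^{-2}+D|y|^2+O(L^{-2}|y|^2+|y|^4),$$

which gives the limit. It also shows that the transform of $G-B-B*k_L*B$ is $(L^{-2}+D|y|^2)^{-1}+O(1)$ for $|y|\le1$. Elsewhere this transform is $O(|\hat k|^2)$. The remaining claims follow by Fourier inversion, using $\cos(y\cdot x)=1+O(|y|^2)$ for bounded $x$, and

$$\sum_{|q|\le L}(1+D|q|^2)^{-1}=(2\pi D)^{-1}\log L+O(1).\qquad\square$$

In particular, $\rho\sim(2\pi D)^{-1}\log L$, $\tau_U=3\lambda_U(\pi D)^{-1}\log L+O(1)$ and $e_U=O(\log^2L)$. Condition (A4) therefore prescribes the bounded term in

$$2\kappa\pi r_c^2\beta=1+L^{-2}\Big(\frac{6\lambda}{\pi D}\log L+O(1)\Big).$$

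### 2.2 Schemes

Distinct clusters must stay more than $r_c$ apart. We relax this constraint as follows.

**Definition 3.** A *scheme* is a configuration together with a partition of its endpoints into *blocks*, each of which is connected and has at most six points. Blocks of two points are *joints*. The other blocks are *defects*, and their points are *legs*. A scheme is *separated* if no edge joins different blocks.

**Lemma 2.** *There is a measurable weight $\varpi\in[0,1]$ on schemes that sums to one over the schemes of each configuration. It equals one on separated schemes, and vanishes unless the singleton blocks are exactly the loose ends.*

**Proof:** Partition a cluster of at least two points into as many connected sets of size at least two as possible. No such set contains two disjoint edges, for these would extend to a spanning tree that could be cut between them. Hence each set is a triangle or a star.

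Among six leaves of a star, two subtend an angle of at most $\pi/3$ at the center and so are adjacent. This would produce two disjoint edges. Thus every set has at most six points.

Consequently there are schemes whose singletons are exactly the loose ends and in which every cluster of at most six points is a block. Take $\varpi$ uniform on these. $\square$

A *closed chain* of $j$ segments $[x_i,y_i]$ is given the weight

$$\frac1{2j}\prod_{i=1}^jk_L(x_i-y_i)\,B(y_i-x_{i+1}),\qquad x_{j+1}=x_1.$$

The total weight is finite since $z<1$. Let $M_\emptyset$ be the law of the Poisson process of closed chains with this intensity.

A *strand* from $x_1$ to $y_j$ is a sequence of $j\ge1$ segments, with weight $\prod_{i\le j}k_L(x_i-y_i)\prod_{i<j}B(y_i-x_{i+1})$. The total weight of the strands between two points is the following function of their difference:

$$g=k_L+k_L*G*k_L\le C\log L.\tag{2.2}$$

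For $\xi\in K^m$, define a measure $M^\xi$ by summing over the pairings of $\xi$, joining each pair by a strand, and adding an independent sample of $M_\emptyset$.

Defects receive the weights

$$w_1=\gamma_2a^{-1/2},\qquad w_d(\xi)=\frac{a^{-d/2}}{d!}1\{\xi\in K^d\text{ is connected}\},\quad3\le d\le6 .$$

Their integrals $\bar w_d$ satisfy

$$\bar w_1\to h_1,\qquad\bar w_3=\tfrac16c_3\sqrt aL^2=O(1/\log L),\qquad\bar w_d=O(a^{d/2-1}L^2).\tag{2.3}$$

To obtain $\bar w_3$, fix one point. Each of the three spanning trees occupies volume $a^2$, and the triangles occupy volume $(1-3\sqrt3/(4\pi))a^2$. Triangles are counted three times, so the connected triples have volume $c_3a^2$.

For $\mathbf d=(d_1,\dots,d_J)\in\{1,3,4,5,6\}^J$ with $J\geq 0$, write $m=|\mathbf d|=\sum d_i$. Define a finite measure on schemes, with defects $\xi^1,\dots,\xi^J$, by

$$M_{\mathbf d}=\frac1{J!}\int\prod_{i=1}^Jw_{d_i}(\xi^i)\;M^{(\xi^1,\dots,\xi^J)}\,d\xi .$$

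**Proposition 1.** *Let $Y=W_V+b_LX(1)$. The Candy model is obtained by normalizing*

$$\varpi\,(\gamma_1/\gamma_2^2)^{n_f}\,e^{-Y}\sum_{\mathbf d}M_{\mathbf d}\tag{2.4}$$

*and forgetting the partition.*

**Proof:** In endpoint coordinates, the activity and the length factor give each segment the weight $\beta\kappa k(x-y)\,dx\,dy$. By the definition of $b_L$, the quantity $(2\kappa a\beta/z)^ne^{-H_V}$ is a constant multiple of $e^{-Y}$. This leaves the weight $k_L/(2a)$ per segment. There are $2n_f+n_s$ loose ends. By lemma 2, it therefore suffices to identify the measure

$$\sum_n\frac1{n!}\prod_{i=1}^n\frac{k_L(x_i-y_i)}{2a}\,dx_i\,dy_i\sum_{\text{partitions}}\gamma_2^{\#\text{singletons}}.$$

Equivalently, take $2n$ labeled points with weight $a^{-n}/(2n)!$, and sum over partitions and over perfect matchings weighted by $k_L$. Assign a factor $a^{-1/2}$ to each point. A joint then has weight $B$, and the defects have weight $\prod w_{d_i}/J!$. The matching and the joints together form strands between legs and closed chains. By the exponential formula, the closed chains contribute a constant multiple of $M_\emptyset$, with a constant that does not depend on the legs. $\square$

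Call a segment *inner* if neither endpoint is a leg. For a statistic $T$, let $T^\circ$ be its value on the inner segments. Let $\mathcal N$ be the event that every strand has at least two segments.

**Lemma 3.** *Fix $\mathbf d$. If some $d_i\ge4$, then $M_{\mathbf d}(1)\to0$. In all cases, the set of non-separated schemes and the complement of $\mathcal N$ have vanishing $M_{\mathbf d}$-measure. Moreover, $X(f)-X(f)^\circ$ and $W_U-W_U^\circ$ tend to zero in $L^1(M_{\mathbf d})$.*

**Proof:** By (2.2), $M^\xi(1)$ is bounded by a power of $\log L$, uniformly in $\xi$. Since $a=O(L^{-4})$, the first claim follows from (2.3).

Summing over the joints of a scheme amounts to inserting one more block, with two legs, weight $B/2$ and integral $L^2/2$. Requiring two given blocks to be within $r_c$ of each other multiplies the integral of their weights by $O(a/L^2)$. Hence the integrated number of adjacent pairs of blocks is at most $aL^2=O(L^{-2})$ times a power of $\log L$.

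Requiring two blocks to be within a bounded distance multiplies the integral by $O(L^{-2})$. A strand of one segment joins two distinct defects that are this close, since $5r_c<l_{\min}$. This settles $\mathcal N$.

Similarly, the integrated number of joints within a bounded distance of a defect is at most a power of $\log L$. At most $m$ segments are not inner, and each inner segment ends in joints. The last claim follows from the factor $L^{-2}$ in $X$ and $H_U$. $\square$

## 3. MOMENTS AND RENORMALIZATION

### 3.1 Review of Wick calculus

The kernel $G$ need not be positive definite, so we use Wick's rule algebraically. A *polynomial* is a finite sum of formal expressions

$$\phi[F]=\int F(x_1,\dots,x_j)\,\phi(x_1)\cdots\phi(x_j)\,dx,$$

with bounded kernels $F$ and commuting symbols $\phi(x)$. To *contract* two variables is to integrate them against $G$. The linear functional $\langle\cdot\rangle$ sums over all ways of contracting the variables in pairs.

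The *Wick kernel* of order $i$ of a polynomial $P$ is the symmetrized sum of all partial contractions that leave $i$ variables. The kernel of order zero is $\langle P\rangle$.

Let $\Gamma=I+(L^{-2}-\Delta)^{-1}$ on $K$. This operator preserves positivity. Put

$$|F|_\Gamma^2=\int\bar F\,\Gamma^{\otimes j}F=\sum_q|\check F(q)|^2,\qquad\check F(q)=\hat F(q)\prod_i\omega(q_i)^{1/2},$$

and let $\|P\|$ be the sum of the $\Gamma$-norms of the Wick kernels of $P$. Finally, divide $K$ into unit squares, and let $[F]$ be the sum, over all products of $j$ squares, of the supremum of $|F|$.

**Lemma 4.**

*(a) If the degrees of $P_1,\dots,P_r$ add up to $j$, then*
$$|\langle P_1\cdots P_r\rangle|\le(Cj)^{j/2}\prod_i\|P_i\|.$$

*(b) For a kernel $F$ of order $j$, $\|\phi[F]\|\le(Cj\log L)^j[F]$.*

*(c) If $F$ is translation invariant of order $j\le4$, and $A\ge1$, then*

$$|F|_\Gamma\le C\Big(\sup_{\max|q_i|\le A}|\hat F(q)|+A^{-1/2}\sup|\hat F|+L^{-1/2}[F]\Big).$$

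**Proof:** (a) Perform the contractions within each $P_i$ first. For each choice of Wick kernels, at most $j^{j/2}$ pairings remain, and none pairs a kernel with itself. In Fourier variables, such a pairing contracts the arrays $\check F$, with the bounded multiplier $L^{-2}\hat G/\omega$ on each pair of indices. By Cauchy–Schwarz, contracting two arrays along any set of indices gives an array whose $\ell^2$ norm is at most the product of their norms. Absorbing the arrays one at a time proves the bound.

(b) For a unit square $S$, Parseval's identity gives $\sum_q|\hat1_S(q)|^2\omega(q)\le C\log L$. Thus $\Gamma$, like $G$, has mass at most $C\log L$ on any product of two squares. The squared norm of a partial contraction of $F$ integrates two copies of $F$ against $j$ factors $G$ or $\Gamma$, with each variable in exactly one factor. It is therefore at most $(C\log L)^j[F]^2$. There are at most $j^j$ partial contractions.

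(c) Expand $\Gamma^{\otimes j}$. A factor $I$ forces a variable of each copy of $F$ into the same square. By translation invariance, terms containing such a factor contribute $O(L^{-2}(\log L)^3[F]^2)$. The remaining term is

$$\sum_{q_1+\dots+q_j=0}|\hat F(q)|^2\prod_i\omega_0(q_i).$$

By Young's inequality, all convolution powers of $\omega_0$ lie in $\ell^2$. Hence the weights in this sum are summable, and by Cauchy–Schwarz those with $|q_1|>A$ add up to $O(1/A)$. $\square$

The proof of (a) also shows that $\langle P_1\cdots P_r\rangle$ converges as $L\to\infty$ if the arrays of all Wick kernels converge in $\ell^2$. By lemma 1, the limit is given by Wick's rule for $\Phi$.

### 3.2 Symbols

A *polynomial statistic* is a linear combination of sums $T=\sum f(s_1,\dots,s_r)$ over ordered tuples of distinct segments, with $f$ bounded. Its *symbol* is defined by linearity from

$$\sigma T=\phi\Big[f([x_1,y_1],\dots,[x_r,y_r])\prod_i\tfrac12k_L(x_i-y_i)\Big].$$

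Fix a multiple $\chi$ of the indicator of a centered disk such that $\chi\ge k$ and $\chi*B*\chi\ge k+k*B*k$ for all large $L$. For continuous $u_d:\mathbb T\to[0,1]$, write $u_d(\xi)=u_d(\xi_1/L)$ for a defect $\xi$, and put

$$\Pi=\prod_iu_{d_i}(\xi^i),\qquad Q_d=\phi\big[k_L^{\otimes d}*(u_dw_d)\big],\qquad\tilde Q_d=\phi\big[\chi^{\otimes d}*w_d\big].$$

**Lemma 5.** *For a polynomial statistic $T$,*

$$M_{\mathbf d}[1_{\mathcal N}\,\Pi\,T^\circ]=\frac1{J!}\Big\langle\sigma T\prod_iQ_{d_i}\Big\rangle.\tag{3.1}$$

*If $T\ge0$, then $M_{\mathbf d}[T^\circ]\le\langle\sigma T\prod_i\tilde Q_{d_i}\rangle$. Moreover, $\|Q_d\|\le\|\tilde Q_d\|\le C$, and the cubic Wick kernel of $Q_3$ has norm $O(1/\log L)$.*

**Proof:** Use the labeled description in the proof of proposition 1. Select $r$ inner segments, each of which carries the weight $\frac12k_L\,dx\,dy$, and delete them. What remains consists of closed chains, whose total mass is one after normalization, and of paths that pair up the legs and the $2r$ selected endpoints.

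Summed over its length, a path between two selected endpoints has weight $G$. A path between a leg and a selected endpoint has weight $k_L*G$. On $\mathcal N$, a path between two legs has weight $k_L*G*k_L$. This proves (3.1).

Now discard the strands of one segment, and replace $k_L$ by $\chi$ on the first and last segment of every other strand. The weight of any non-empty inner part of a strand can only increase. So can the weight of the empty inner part, which changes from $k_L+k_L*B*k_L$ to $\chi*B*\chi$. Hence the new measure on inner configurations dominates the old one. Applying the preceding computation to it gives the inequality.

The kernel of $\tilde Q_1$ is constant with bounded integral. By lemma 4(c), the cubic kernel of $\tilde Q_3$ has norm $O(\bar w_3)$. Its linear Wick kernel is constant, with integral $O(\bar w_3\log L)=O(1)$. For $d\ge4$, apply lemma 4(b) and (2.3). Finally, the Wick kernels of $Q_d$ are non-negative and dominated by those of $\tilde Q_d$. $\square$

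The symbol of a product is not the product of the symbols, because two factors may involve the same segment. We next bound the difference.

**Definition 4.** A real statistic

$$T=L^{-2}\sum_{s\ne t}f_2(s,t)+L^{-2}\sum_sf_1(s)+f_0$$

is *tame* if $|f_1|\le L^{1/10}$ and $|f_2(s,t)|\le L^{1/10}\big(1\{|\bar s-\bar t|\le C\}+L^{-2}\big)$.

Write $A_m=(Cm)^{Cm}$, with $A_0=1$. Lemmas 4 and 5 give $M_{\mathbf d}(1)\le A_m$.

**Lemma 6.** *For tame $T_1,\dots,T_p$,*

$$\sigma(T_1\cdots T_p)=\sum_{\mathcal I}\prod_{I\in\mathcal I}P_I,\tag{3.2}$$

*where $\mathcal I$ runs over the partitions of $\{1,\dots,p\}$ and $P_{\{i\}}=\sigma T_i$. If $|I|=j\ge2$, then $P_I$ has degree at most $4j$ and $\|P_I\|\le(Cj)^{Cj}L^{-j/2}$. Consequently, for tame $T$, even $p$ and every $\mathbf d$,*

$$M_{\mathbf d}[(T^\circ)^p]\le A_m\,(Cp)^{Cp}\big(\|\sigma T\|+L^{-1/2}\big)^p.\tag{3.3}$$

**Proof:** Expand the product and sort its terms by the pattern of coincidences between segments. Link two factors if they share a segment. The symbol of a pattern is the product of the symbols of its components, which gives (3.2).

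A component with $j\ge2$ factors involves at most $2j$ segments, and there are at most $(Cj)^{2j}$ patterns for it. The factors $f_2$ form a connected graph on these segments. Keep the spatial constraint of definition 4 only along a spanning tree. Summing over squares from the leaves inwards costs a constant per segment and $CL^2$ for the root. So the kernel $F$ of the pattern satisfies

$$[F]\le C^jL^{2-2j+j/10}\le C^jL^{-9j/10}.$$

Lemma 4(b) now bounds $\|P_I\|$. Since there are at most $p^p$ partitions, (3.3) follows from lemmas 4(a) and 5. $\square$

### 3.3 The pair statistics

Let $\psi_q(x)=e^{iq\cdot x}$. The polynomial $\sigma X(f)$ has a single Wick kernel, namely $L^{-2}k_L(x-y)f(\bar s/L)$ with $s=[x,y]$. For $f=\psi_q$, its transform is

$$1\{q_1+q_2=q\}\,\hat k_L\big(\tfrac12(q_1-q_2)\big).$$

Expanding $\omega=\omega_0+L^{-2}$ and using Parseval's identity for $k$, we find

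$$\|\sigma X(\psi_q)\|^2\le(\omega_0*\omega_0)(q)+C/L.\tag{3.4}$$

Since $\Gamma$ preserves positivity, it follows that $\|\sigma X(f)\|\le C\sup|f|$.

Following the non-local approximation in [5, (3.1)], define, for $4\le N\le L^{1/100}$,

$$T_N=\sum_{|q|\le N}|X(\psi_q)|^2-4\tau_NX(1)-e_N,$$

where

$$\tau_N=\sum_{|q|\le N}L^{-2}\hat G(q),\qquad e_N=\sum_{|q|\le N}\langle\sigma X(\psi_q)\,\sigma X(\psi_{-q})\rangle .$$

The sum of $\omega$ over any disk of radius $N$ is $O(\log N)$, and $(\omega_0*\omega_0)(q)\le C\omega_0(q)\log(2+|q|)$. Hence

$$\tau_N=O(\log N),\qquad e_N=O(\log^2N).\tag{3.5}$$

**Lemma 7.** *For a pair function $U$ and $4\le N\le L^{1/100}$, the statistic $W_U-\lambda_UT_N$ is tame, and*

$$\|\sigma(W_U-\lambda_UT_N)\|\le CN^{-1/5}.$$

**Proof:** Tameness holds because $N^2+\log L=o(L^{1/10})$. Next,

$$\sigma|X(\psi_q)|^2=\sigma X(\psi_q)\,\sigma X(\psi_{-q})+4L^{-4}\sigma n .$$

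By lemma 4(b), the last terms have total norm $O(N^2L^{-2}\log^2L)$, and we drop them. The kernels of order zero then vanish by the choice of $e_U$ and $e_N$. The others are translation invariant, and we bound them by lemma 4(c).

*Order four.* On $\sum q_i=0$, the transform is

$$\hat F_U(q)-\lambda_U1\{|q_1+q_2|\le N\}\,\hat k_L\big(\tfrac{q_1-q_2}2\big)\,\hat k_L\big(\tfrac{q_3-q_4}2\big).$$

It is bounded. Since $F_U$ has bounded range, it is $O(N/L)$ when all $|q_i|\le\sqrt N$. The kernel has $[\cdot]=O(N^2)$. Taking $A=\sqrt N$ gives the bound $CN^{-1/4}$.

*Order two, from $W_U$.* The kernel is the sum of the six contractions of $F_U$, minus $\tau_UL^{-2}k_L$. It has bounded range, supremum $O(L^{-2}\log L)$ and integral $(1-z)\tau_U$. Its transform at $(q,-q)$ is therefore $O(\min\{1,(1+|q|)/L\}\log L)$. Taking $A=\sqrt L$ gives the bound $CL^{-1/4}\log L$.

*Order two, from $T_N$.* The transform at $(q,-q)$ is

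$$4\sum_{q':\,|q+q'|\le N}L^{-2}\hat G(q')\,\hat k_L\big(\tfrac{q-q'}2\big)^2-4\tau_N\hat k_L(q),$$

which is always $O(\log N)$. If $|q|\le\sqrt N$, the factors $\hat k_L$ are $1+O(N/L)$. In that case the disks $|q+q'|\le N$ and $|q'|\le N$ differ in $O(N^{3/2})$ points, at which $\omega=O(N^{-2})$, so the transform is $O(N^{-1/2})$. By (2.2), the kernel has $[\cdot]=O(N^2\log L)$. Taking $A=\sqrt N$ gives the bound $CN^{-1/4}\log N$. $\square$

## 4. STABILITY AND CONVERGENCE

### 4.1 Stability

The local stability bound $\beta(\gamma_1\gamma_2)^{-12}$ of [11] diverges in the scaling regime. We replace it by two estimates that are uniform in $L$. The first adapts Nelson's cut-off argument [13]. In this subsection $X=X(1)$.

Classify the segments by midpoint, using $O(L^2)$ squares of diameter at most $l_{\min}/2$, and by orientation, using finitely many intervals shorter than $\pi/2-\delta_{\min}$. Any two segments in the same class are counted by $n_r$. Cauchy–Schwarz therefore gives

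$$H_V\ge cn^2L^{-4}-CnL^{-2}.\tag{4.1}$$

**Proposition 2.** *There are $c_0,c,t_0>0$ such that, for all $\mathbf d$ and all $t\ge t_0$,*

$$M_{\mathbf d}\big\{Y^\circ<c_0(X^\circ)^2-t\big\}\le A_m\exp(-e^{c\sqrt t}).$$

**Proof:** Substitute $2n/L^2=X+\rho$ in (4.1), and use the bounds on $\rho$, $\tau_V$ and $e_V$. For $T_N$, keep only the term $q=0$ of the sum and use (3.5). For suitable $c_0,C_0>0$, every configuration then satisfies

$$Y\ge c_0X^2-C_0\log^2L,\qquad\lambda T_N+b_LX\ge c_0X^2-C_0\log^2N .$$

If $t>C_0\log^2L$, the event is empty. Otherwise choose $\log N=\frac1{100}\sqrt{t/C_0}$, so that $4\le N\le L^{1/100}$ if $t_0$ is large. On the event, $|W_V^\circ-\lambda T_N^\circ|\ge1$. By (3.3) and lemma 7, its measure is at most $A_m((Cp)^CN^{-1/5})^p$ for every even $p$. Taking $p$ close to a sufficiently small power of $N$ gives the bound $A_me^{-p}$. $\square$

The constants $A_m$ grow too fast for this estimate alone to control the sum over $\mathbf d$. For that we use the repulsion to shorten the strands.

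**Proposition 3.** *Let $m_L=C_1L^4\log(1/a)$. For any constants $C_1,C_2>0$,*

$$\lim_{m_0\to\infty}\limsup_{L\to\infty}\sum_{m_0\le|\mathbf d|\le m_L}C_2^{|\mathbf d|}\,M_{\mathbf d}[e^{-Y^\circ}]=0 .$$

**Proof:** By proposition 2, for $m\ge t_0$,

$$M_{\mathbf d}[e^{-Y^\circ}]\le e^mM_{\mathbf d}[e^{-c_0(X^\circ)^2}]+A_m\sum_{t=m}^\infty e^{t+1}\exp(-e^{c\sqrt t}).$$

There are at most $2^m$ sequences with $|\mathbf d|=m$, and the last term is summable against $(2C_2)^m$. It remains to treat the first term.

*Reduction to diagrams.* Put $\nu=\min\{\sqrt m,L^2\}$ and $R=L/\sqrt\nu\in[1,L]$. We use the inequality $-c_0X^2\le\nu^2/(4c_0)-\nu X$. Under $M_\emptyset$, the variable $X$ is a centered Poisson sum of non-negative terms. Since $e^{-x}-1+x\le x^2/2$ for $x\ge0$, (3.3) gives

$$M_\emptyset[e^{-\nu X}]\le\exp\big(\tfrac12\nu^2M_\emptyset[X^2]\big)\le C^m .$$

On the strands, $e^{-\nu X^\circ}$ multiplies the weight of each inner segment by $e^{-2/R^2}$. Let $g_R$ be the resulting version of (2.2). Then

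$$\sum_{|\mathbf d|=m}M_{\mathbf d}[e^{-c_0(X^\circ)^2}]\le C^mS_m,\qquad S_m=\sum_{|\mathbf d|=m}\frac1{J!}\sum_{\text{pairings}}\int\prod_iw_{d_i}\prod_{\text{pairs}}g_R .\tag{4.2}$$

We regard a term of $S_m$ as a diagram whose vertices are the defects.

By (2.1), the transform of $g_R-k_L$ is bounded by $C|\hat k|^2\big(1+(R^{-2}+|q/L|^2)^{-1}\big)$. For $1<r\le2$, the sum of the $r$-th powers of this bound is $O(L^2R^{2r-2})$. For $r=1$ it is $O(L^2\log2R)$. The Hausdorff–Young inequality, together with the value at $q=0$, gives

$$\int g_R^{\,i}\le CR^2\quad(1\le i\le6),\qquad g_R\le C\log2R .\tag{4.3}$$

*Connected diagrams.* Consider a connected diagram with $j$ vertices, in which $\ell_i$ strands join vertex $i$ to itself. Bound these strands by the supremum in (4.3). Fix the relative positions of the legs within each defect; these carry total mass $\bar w_{d_i}/L^2$.

Order the vertices so that each one after the first is joined to an earlier one, and integrate their positions in reverse order. By Hölder's inequality and (4.3), each integration contributes at most $CR^2$, except the last, which contributes $L^2=\nu R^2$. The value of the diagram is thus at most

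$$\nu\prod_{i=1}^jC\,\frac{\bar w_{d_i}}\nu\,(\log2R)^{\ell_i}.$$

For given $(d_i,\ell_i)$, the number of pairings is at most $C^j\prod_i(6j)^{d_i/2-\ell_i}$, while $1/j!\le(e/j)^j$. Give each leg an extra factor $A\ge1$. The connected diagrams with at most $m$ legs then have total weight at most $\nu\sum_{j\ge1}\theta^j$, where

$$\theta=CA^6\sum_{d}\ \sum_{0\le\ell\le d/2}\max\{1,m^{d/2-\ell-1}\}\,\frac{\bar w_d}\nu\,(\log2R)^\ell .$$

*The size of $\theta$.* Put

$$\eta=\sqrt{am}\,R^2\le\max\{\sqrt aL^2,\sqrt{am_L}\}.$$

By (A3), $a=O(L^{-4}\log^{-2}L)$, so $\eta\to0$ uniformly in $m\le m_L$. Now apply (2.3). The terms $(d,\ell)=(1,0)$ and $(3,1)$ are $O(1/\nu)$. The term $(3,0)$ is $O(\eta)$. A term with $d\ge4$ is at most $C(am)^{d/2-1}R^2(\log2R)^3=O(\eta^2)$.

Hence, for any fixed $A$, we have $\theta\le\frac12$ once $m_0$ and $L$ are large. The exponential formula then yields $A^mS_m\le e^\nu\le e^m$. Choosing $A$ large and inserting this in (4.2) completes the proof. $\square$

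### 4.2 Convergence

**Proposition 4.** *Fix $\mathbf d\in\{1,3\}^J$, continuous real functions $f_i$ and pair functions $U_j$, finitely many of each. For bounded continuous $\Psi$,*

$$M_{\mathbf d}\big[\Pi\,\Psi\big(X(f_i)^\circ,W_{U_j}^\circ\big)\big]\to\frac1{J!}\,E\Big[\Psi\big({:}\Phi^2{:}(f_i),\lambda_{U_j}{:}\Phi^4{:}(1)\big)\prod_{l=1}^J\Phi(h_{d_l}u_{d_l})\Big].$$

**Proof:** First consider a mixed moment of the $X(f_i)^\circ$, where the $f_i$ are trigonometric polynomials. By lemma 3, (3.3) and Hölder's inequality, we may insert $1_{\mathcal N}$ and use (3.1). By (3.2) and lemma 4(a), we may then replace the symbol of the product by the product of the symbols.

The array of $\sigma X(\psi_q)$ converges pointwise to that of ${:}\Phi^2{:}(\psi_q)$, and by (3.4) also in $\ell^2$. The kernel of $Q_1$ is $L^{-2}(h_1u_1(x/L)+o(1))$, uniformly in $x$. The cubic kernel of $Q_3$ vanishes in norm. By lemma 1 and (2.3), the three contractions that form its linear kernel add up to

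$$3\,\frac{\bar w_3}{L^2}\Big(\frac{\log L}{2\pi D}+O(1)\Big)\big(u_3(x/L)+o(1)\big)=L^{-2}\big(h_3u_3(x/L)+o(1)\big).\tag{4.4}$$

The uniform errors are negligible in norm, since $\Gamma$ preserves positivity. By the remark following lemma 4, all moments converge to those of the claimed limit.

This limit is a priori a signed measure. Its variation has an exponential moment, because the ${:}\Phi^2{:}(f_i)$ belong to the second Wiener chaos. Any subsequential weak limit has the same moments, hence also an exponential moment, and hence the same Fourier transform. This proves weak convergence for trigonometric polynomials.

The bound $\|\sigma X(f)\|\le C\sup|f|$ and (3.3) extend the result to continuous $f_i$.

For fixed $N$, the statistic $T_N$ is a polynomial in finitely many $X(\psi_q)$ with convergent coefficients. It therefore converges jointly with the other variables to the corresponding polynomial $T_N^\infty$ in the ${:}\Phi^2{:}(\psi_q)$. Let $L\to\infty$ in the formulas of lemma 7. They show that $T_N^\infty$ is centered, that its second order kernel has norm $O(N^{-1/5})$, and that its fourth order kernel has transform $1\{\sum q_i=0,\ |q_1+q_2|\le N\}$. Thus $T_N^\infty\to{:}\Phi^4{:}(1)$ in $L^2$.

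Finally, by (3.3) and lemma 7,

$$\limsup_LM_{\mathbf d}\big[(W_U^\circ-\lambda_UT_N^\circ)^2\big]=O(N^{-2/5}).$$

Letting $N\to\infty$ proves the claim for bounded Lipschitz $\Psi$, which suffices. $\square$

Let $\mathcal E$ and $\mathcal J$ be the patterns of loose ends and junctions, rescaled to $\mathbb T$. Write $E_L$ for expectation under the Candy model.

**Theorem 1.** *Consider the Candy model on the torus of side $L$ under (A1)–(A4), and let $\mathcal A$ and $Z$ be as in (1.2). For every continuous real $f$, every pair function $U$ and all continuous $u_1,u_3:\mathbb T\to[0,1]$,*

$$E_L\Big[e^{iX(f)+iW_U}\prod_{x\in\mathcal E}u_1(x)\prod_{x\in\mathcal J}u_3(x)\Big]\to\frac{E\big[e^{\,i{:}\Phi^2{:}(f)+i\lambda_U{:}\Phi^4{:}(1)}\;e^{-\mathcal A+\Phi(h_1u_1+h_3u_3)}\big]}{Z(h_1+h_3)}.$$

*In particular, $(X(f),W_U)$ converges in distribution to $({:}\Phi^2{:}(f),\lambda_U{:}\Phi^4{:}(1))$ under the $\Phi^4_2$ measure with external field $h_1+h_3$.*

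**Proof:** Normalize (1.1) so that the empty configuration has mass one. For large $L$ we have $\gamma_1,\gamma_2\le1$ and $\beta L^2\le a^{-2}$. By (4.1), the configurations with $n$ segments then have mass at most

$$a^{-2n}\exp(-cn^2L^{-4}+CnL^{-2}).$$

If $C_1$ is large, this is at most $e^{-n}$ for $n>m_L/2$. As $m\le2n$, the schemes with $m>m_L$ have vanishing probability in (2.4), and we discard them.

If $\varpi>0$, then $n_f\le m$. Also $H_V\ge H_V^\circ$, and $|X(1)-X(1)^\circ|\le2m/L^2$. Therefore

$$\varpi\,(\gamma_1/\gamma_2^2)^{n_f}e^{-Y}\le C^me^{-Y^\circ}.\tag{4.5}$$

By proposition 3, we may now pass to the limit term by term in (2.4).

For fixed $\mathbf d$, proposition 2 shows that the right-hand side of (4.5) is bounded in $L^2(M_{\mathbf d})$. Hence sets of vanishing $M_{\mathbf d}$-measure may be ignored. By lemma 3, we may assume that $\mathbf d\in\{1,3\}^J$, that the scheme is separated and that $\mathcal N$ holds. Then $\varpi=1$, $n_f=0$, and the defects are exactly the loose ends and the junctions. The same lemma allows us to evaluate all statistics on the inner segments.

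By proposition 4 and uniform integrability, the term indexed by $\mathbf d$ tends to

$$\frac1{J!}\,E\Big[e^{\,i{:}\Phi^2{:}(f)+i\lambda_U{:}\Phi^4{:}(1)}\,e^{-\mathcal A}\prod_l\Phi(h_{d_l}u_{d_l})\Big].$$

Summing over $\mathbf d$ gives the numerator. The case $f=0$, $U=0$, $u_1=u_3=1$ gives the denominator. $\square$

Call a strand a *turning circle* if it starts and ends at the same junction and has at most $L^2/\log L$ segments.

**Theorem 2.** *Under the assumptions of theorem 1, with probability tending to one there are no free segments, and every junction consists of three endpoints and carries a turning circle. On this event, each component of the network is either a closed chain or an open road, that is, a chain that terminates on each side in a loose end or a turning circle.*

**Proof:** The proof of theorem 1 shows that an event has vanishing probability if its $M_{\mathbf d}$-measure tends to zero for every $\mathbf d$. In view of lemma 3, it remains to consider $\mathbf d\in\{1,3\}^J$ and the part of $\mathcal N$ on which a given defect with three legs has no turning circle.

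Take $T=1$ and $u_d=1$ in (3.1). The pairings on the right are then precisely the pairings of the legs by strands. So the measure of our event is obtained by modifying the linear Wick kernel of the given factor $Q_3$: in it, $k_L*G*k_L$ is replaced by the weight of the strands with more than $L^2/\log L$ segments.

By (2.1), $\sup k^{*j}\le C(j^{-1}+L^{-2})$. That weight is therefore at most

$$C\sum_{j>L^2/\log L}z^j\,(j^{-1}+L^{-2})=O(\log\log L).$$

The modified factor has norm $O(\log\log L/\log L)$, and lemma 4(a) finishes the proof. $\square$

### 4.3 Discussion

One might expect junctions to add a cubic term to $\mathcal A$. Its coefficient would be $\bar w_3$, which tends to zero. A strand can, however, return to its starting point on any of about $\log L$ length scales. Equation (4.4) shows that this gain turns the junctions into a contribution to the external field.

The theorems require periodic boundary conditions and weak repulsion. They say nothing about fixed $\gamma_3,\gamma_4<1$, as used in the simulations of [11], or about tolerances with $r_cL^2\log L\to\infty$. No lower bound on $r_c$ is needed.

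## 5. STATISTICAL CONSEQUENCES

Throughout this section the assumptions of theorem 1 are in force, and $h=h_1+h_3$.

**Corollary 1.** *The pattern $\mathcal E\cup\mathcal J$ converges in distribution to the finite point process on $\mathbb T$ with Janossy measures*

$$\frac{h^j}{Z(h)}\,E\big[e^{-\mathcal A}\,\Phi(x_1)\cdots\Phi(x_j)\big],\qquad j=0,1,2,\dots$$

*If $h>0$, each point of the limit is independently a junction with probability $h_3/h$. The probability that there is no junction tends to $Z(h_1)/Z(h)$, which equals one if and only if $h_3=0$.*

**Proof:** By theorem 1, the joint generating functional tends to $Z(h_1u_1+h_3u_3)/Z(h)$. This is continuous at $u_1=u_3=1$, so the patterns are tight and converge. Expanding the exponential identifies the Janossy measures and the marking. For the last claim take $u_1=1$ and $u_3=0$, and note that $Z(t)=E[e^{-\mathcal A}\cosh(t\Phi(1))]$ is strictly increasing for $t\ge0$. $\square$

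For the next result we use two known facts. First, the entire function $t\mapsto Z(t)$ has only purely imaginary zeros. This is the Lee–Yang theorem of Simon and Griffiths [17]; the lattice approximation needed for periodic boundary conditions is in [6]. Second, by Newman [14], a symmetric sub-Gaussian variable whose moment generating function has only imaginary zeros $\pm it_j$ has moment generating function $e^{\alpha t^2}\prod_j(1+t^2/t_j^2)$, with $\alpha\ge0$ and $\sum t_j^{-2}<\infty$.

**Corollary 2.** *The number of open roads converges in distribution to a sum of independent Bernoulli variables with success probabilities $h^2/(h^2+t_j^2)$, where $\pm it_j$ are the zeros of $Z$.*

**Proof:** Write $\Phi(1)^2={:}\Phi^2{:}(1)+1-\Sigma$, where $\Sigma$ is the contribution of the non-zero Fourier modes. It is a sum of independent non-negative variables, each centered at its mean, whose second moments are summable. Hence $Ee^{-A\Sigma}<\infty$ for all $A>0$.

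By Nelson's theorem and Cauchy–Schwarz, $Ee^{-\mathcal A+A\Phi(1)^2}<\infty$ for all $A$. So $\log Z(t)=o(t^2)$ for real $t\to\infty$, and Newman's factorization of $Z(t)/Z(0)$ holds with $\alpha=0$.

By theorem 2, the number of open roads is half the size of $\mathcal E\cup\mathcal J$, with probability tending to one. Its generating function therefore tends to

$$\frac{Z(h\sqrt u)}{Z(h)}=\prod_j\frac{t_j^2+uh^2}{t_j^2+h^2},\qquad 0\le u\le1.\qquad\square$$

Since $X(1)$ is tight, a realization contains $(1+o(1))L^2\log L/(4\pi D)$ segments in probability. Nevertheless, it carries only a bounded amount of information about the rescaled parameters.

**Corollary 3.** *Two parameter sequences in the scaling regime, with the same $r_c$ and both with $h_1>0$, define mutually contiguous laws. In particular, none of $h_1$, $v_r$, $v_o$ and $b$ can be estimated consistently from a single realization.*

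**Proof:** Mark the second sequence by primes. The likelihood ratio is $\alpha_Le^{T}$ for a constant $\alpha_L$, where, on $\{n_f=0\}$,

$$T=W_{V-V'}+(b_L-b_L')X(1)+n_s\log(\gamma_2'/\gamma_2).$$

By theorems 1 and 2, $T$ is tight under both laws. Choose $A$ such that $\{|T|\le A\}$ has probability at least $\frac12$ under both. Integrating the likelihood ratio over this event gives $\frac12e^{-A}\le\alpha_L\le2e^A$. The log likelihood ratio is thus tight under both laws, which implies mutual contiguity. $\square$

## 6. CONCLUSION

We identified the large scale limit of the periodic Candy model at small tolerance, weak repulsion and tuned activity. The crossing and alignment penalties determine the quartic coupling of a $\Phi^4_2$ field, and the activity determines its quadratic term. The penalty on loose ends and the tolerance combine into its external field. Throughout this regime the prior produces rings and open roads, and its only junctions close turning circles.

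The behavior for fixed crossing penalties and for larger tolerances is not settled by our arguments. Neither is the case of a window with a boundary, where we expect Dirichlet boundary conditions for the limit field.
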